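# Maximizing Non-Linear Concave Functions One Variable at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a concave function on a convex set $\mathcal P\subseteq\mathbb R^d$. It is given by an algorithm that either evaluates $F$ or separates the input point from $\mathcal P$ by a concave polynomial, and that computes only with polynomials of bounded degree in that point. Toledo showed that, for fixed $d$, the maximum of $F$ can be found with a number of arithmetic operations polynomial in the running time of this algorithm. We give a short proof with the same time bound, under the same accounting for parallel algorithms. It consists of a single search on a line, which turns an evaluator for a concave function $f(x,t)$ into an evaluator of the same kind for $\sup_t f(x,t)$. The empty, bounded and unbounded cases are handled together. If $F$ is continuous and attains its maximum, we also find a maximizer.

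## 1 Introduction

Let $\mathcal P$ be a convex subset of $\mathbb R^d$, where $d$ is fixed, and let $F:\mathcal P\to\mathbb R$ be concave. We know them only through an algorithm $\mathcal A$. At a point $z\in\mathcal P$ it outputs $F(z)$. At any other point it outputs a *separation polynomial*, which is concave, negative at $z$, and nonnegative on $\mathcal P$. The quantities in $\mathcal A$ that depend on $z$ are polynomials of bounded degree, and $\mathcal A$ branches on their signs.

Suppose that $\mathcal A$ takes time $T_0$ and has a parallel version with $T_p$ rounds of $P$ comparisons. Toledo [10, Theorem 3] proved that $F$ can be maximized in time
$$O\big(T_0(T_p\log P)^{2^d-1}\big).$$
His analysis treats the cost of running the parallel version on one processor as $O(T_0T_p\log P)$. We give a simpler proof of this theorem, and keep that cost as an explicit term.

The underlying method is Megiddo's parametric search [6]. Cohen and Megiddo [3] and Norton, Plotkin and Tardos [8] carried it to fixed dimension for linear comparisons. Toledo handled polynomial comparisons by nesting simulations, following [7]. His proof tracks roots through cylindrical algebraic decompositions, and runs two copies of a simulation when it cannot tell where the maximum lies. It has a separate algorithm for feasibility, and it finishes each level with certificates of optimality, Helly's theorem and Lagrange multipliers. Fernández-Baca [5] later gave another form of non-linear parametric search, which also follows several computation paths at once. We know of no proof of the theorem for general $d$ other than Toledo's.

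Our proof changes the statement on which the induction is done. We allow an algorithm to ask any first-order question of bounded length about its input point. It must return either a formula for the value or a convex set that separates the point from the domain. Algorithms of this kind can evaluate a function just to the right of a point, which shows where the maximum lies, so one simulation is enough. They can also return a supremum, or a projection of an intersection, simply by writing its definition. As a result the class is closed under maximizing over one variable (Lemma 2), and $d$ applications give the theorem. The induction needs no decomposition of space, no feasibility phase and no optimality conditions. Its only algebraic tool is Tarski's theorem, applied to formulas of constant size.

Several ingredients are borrowed. Simulation with a binary search in each parallel round is Megiddo's. The nesting, and the aim of finding a class of algorithms closed under it, are Toledo's. Violated constraints are combined to certify emptiness in [3, 8, 10]. Evaluation at an infinitesimally shifted point is standard for linear comparisons; see for example [1, Section 2]. Our contribution is the induction hypothesis that lets these ideas work together in one lemma.

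Arithmetic operations and comparisons on reals have unit cost, and constants in $O(\cdot)$ depend only on $d$ and the degree bound $\delta$. As in [10], the roots of a polynomial of bounded degree can be found in constant time. We use this only to convert the final answer from a formula to numbers.

## 2 Evaluating a Concave Function

Following [10], an algorithm is *polynomial in $z$ with degree $\delta$* if it uses $z$ only as follows. It evaluates polynomials of degree at most $\delta$ at $z$, forms affine combinations of the results with coefficients that do not depend on $z$, and branches on their signs. Such an algorithm can be run with $z$ left symbolic, at constant cost per step, provided it is told the signs. These signs determine the polynomial that it returns, whether as the value of $F$ or as a separation polynomial.

**Definition.** A first-order formula over the reals is built from polynomial inequalities by Boolean connectives and quantifiers over $\mathbb R$. It is *short* if it has $O(1)$ symbols, each real coefficient counting as one symbol. A set is *simple* if a short formula defines it. A function $v:\mathbb R^n\to[-\infty,\infty]$ is *simple* if $\{(z,w):w<v(z)\}$ is simple. A simple number is a simple constant function.

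We store simple objects as formulas. Intersections, projections, suprema and upper limits have first-order definitions. Applying $O(1)$ such operations to simple objects therefore gives a simple object, whose formula can be written in $O(1)$ time. For $S\subseteq\mathbb R^n\times\mathbb R$ we write $S_x=\{t:(x,t)\in S\}$.

**Theorem 1 (Tarski [9]).** *Every first-order formula over the reals with integer coefficients can be effectively converted to an equivalent formula without quantifiers.*

If we regard the real coefficients as additional free variables, there are only $O(1)$ short formulas, and we can convert them all in advance. This has two consequences.

* **(T1)** A short sentence can be decided in $O(1)$ time.
* **(T2)** If $S$ is simple, then every $S_x$ has at most $c=O(1)$ boundary points. Indeed, each is a root of one of $O(1)$ nonzero univariate polynomials of bounded degree.

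A function $f:\mathbb R^n\to[-\infty,\infty]$ is *concave* if $\{(z,w):w<f(z)\}$ is convex. Its *domain* is $\operatorname{dom}f=\{z:f(z)>-\infty\}$.

**Definition.** An *evaluator* for a concave function $f$ is a deterministic procedure that learns about a hidden point $z$ only by asking questions "is $z\in S$?" with $S$ simple. It returns one of the following:

1. a *value*: a simple function $v$ with $v(z)=f(z)>-\infty$;
2. a *separator*: a simple convex set $C$ with $\operatorname{dom}f\subseteq C$ and $z\notin C$.

The questions come in *rounds*, and all questions of a round are chosen before any is answered. The *time* of an evaluator includes writing its questions, but not answering them.

An evaluator sees only the answers. So if the answers that we give it are true for every point of some set, then its output is valid for every point of that set.

The algorithm $\mathcal A$ is an evaluator for $F$, extended by $-\infty$ outside $\mathcal P$. A sign test is two questions, and a separation polynomial $p$ gives the separator $\{p\ge0\}$, which is convex because $p$ is concave. The same holds for the parallel version of $\mathcal A$.

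## 3 Maximizing Over One Variable

Let $f:\mathbb R^n\times\mathbb R\to[-\infty,\infty]$ be concave, and let
$$g(x)=\sup_t f(x,t).$$
The set $\{(x,w):w<g(x)\}$ is a projection of the corresponding set for $f$, so $g$ is concave. We build an evaluator for $g$ from evaluators for $f$.

Throughout this section $x$ is the hidden point, about which we may ask questions. We write $h(t)=f(x,t)$ and $h(r+)=\limsup_{t\downarrow r}h(t)$. Concavity gives the following property.

* **(C)** If $t_1<t_2<t_3$, then $h(t_2)\ge\min\{h(t_1),h(t_3)\}$. The inequality is strict if $h(t_1)$ and $h(t_3)$ are distinct and both exceed $-\infty$.

### 3.1 Choosing a Side

Let $r=r(x)$ be a real-valued simple function. To *probe* $r$, we run an evaluator for $f$. When it asks about a set $S$, we pass it the answer to the question

> is there an $\eta>0$ such that $(x,t)\in S$ for all $t\in(r,r+\eta)$?

This is a short formula in $x$. By (T2), the answer, whether yes or no, is correct for $(x,t)$ for all $t$ slightly greater than $r$. The run is finite, so its output is valid on some interval $r<t<r+\eta$.

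The probe *points right* if it returns a separator $C$ such that $C_x$ has a point greater than $r$, or a value $v$ such that $v(x,\cdot)$ is strictly increasing on some interval with left endpoint $r$. Otherwise it *points left*. One more question about $x$ tells us which.

**Lemma 1.**

*(a) If the probe points right, then every $t\le r$ has $h(t)=-\infty$ or $h(t)<h(s)$ for some $s>r$. If its output is a separator $C$, then $C_x\subseteq(r,\infty)$.*

*(b) If the probe points left, then $h(t)\le h(r+)$ for every $t>r$. If its output is a separator $C$, then $C_x\subseteq(-\infty,r]$.*

**Proof:** Suppose that the output is a separator. The interval $C_x$ misses $(r,r+\eta)$, so it lies in $(r,\infty)$ or in $(-\infty,r]$. Since $h=-\infty$ outside $C_x$, both claims follow.

Suppose that the output is a value, so that $h=v(x,\cdot)>-\infty$ on $(r,r+\eta)$. If the probe points right, choose $r<s'<s$ with $h(s')<h(s)$. By (C), $h(t)<h(s)$ for all $t\le r$. If it points left, there are pairs $r<s<s'$, arbitrarily close to $r$, with $h(s')\le h(s)$. By the strict part of (C), each such pair gives $h(t)\le h(s)$ for all $t>s'$. Letting the pair tend to $r$ proves (b). ∎

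### 3.2 Searching the Line

For the running time we use two standard comparison algorithms. A median of $m$ items can be found in $O(m)$ time [2]. Also, $m$ items can be sorted in $O(\log m)$ rounds of $O(m)$ comparisons, with total work $O(m\log m)$ [4].

**Lemma 2.** *Let $P\ge2$ and $R\ge1$. Suppose that $f$ has an evaluator $\mathcal E$ that takes time $W$ and $R$ rounds of $O(P)$ questions, and an evaluator $\mathcal E'$ that takes time $T$. Then $g$ has*

*(i) an evaluator that takes time $O(W+TR\log P)$, and*

*(ii) an evaluator that takes time $O(WR\log P)$ and $O(R^2\log P)$ rounds of $O(P)$ questions.*

**Proof:** We run $\mathcal E$ and maintain a nonempty interval $(a,b)$, initially the whole line, with two properties:

* Every answer given to this run of $\mathcal E$ is true of $(x,t)$ for all $t\in(a,b)$.
* If $a$ is finite, it has been probed and the probe pointed right. If $b$ is finite, it has been probed and the probe pointed left.

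Consider a round in which $\mathcal E$ asks about $m$ sets. For each such set $S$ and each $j\le c$, list the $j$-th smallest boundary point of $S_x$, or $0$ if there are fewer than $j$. These $cm$ *breakpoints* are simple functions of $x$, so comparing two of them is a question about $x$. Now repeat the following step.

> Ask which breakpoints on the list lie in $(a,b)$, and discard the others. If none remain, stop. Otherwise probe a median $r$ of the list. Set $a=r$ if the probe points right, and $b=r$ if it points left.

Each probe removes at least half of the list, so there are $O(\log P)$ probes. At the end, none of the $m$ sets $S_x$ has a boundary point in $(a,b)$. Each of them therefore contains $(a,b)$ or is disjoint from it. We ask which, and pass the answers to $\mathcal E$. Both properties are preserved.

When $\mathcal E$ stops, we run an evaluator once more, at the point $(x,b)$, if $b$ is finite. We now hold at most four relevant outputs. They are valid just to the right of $a$, on $(a,b)$, at $b$, and just to the right of $b$. By Lemma 1,
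$$g(x)=\max\Big\{\sup_{a<t<b}h(t),\ \ h(b),\ \ h(b+)\Big\}.\tag{1}$$
Outputs and terms that belong to an infinite endpoint are omitted.

*Some output is a value.* Then $g(x)>-\infty$. Each term of (1) has a corresponding output. If that output is a separator, the term is $-\infty$. If it is a value $v$, we may replace $h$ by $v(x,\cdot)$ in the term. This turns (1) into a simple function that agrees with $g$ at $x$, and we return it.

*All outputs are separators.* Let $D$ be their intersection. Over $x$, the four separators miss, respectively,
$$(-\infty,a],\qquad(a,b),\qquad\{b\},\qquad(b,\infty),$$
the first and last by Lemma 1. Hence $D_x=\emptyset$. The projection of $D$ to $\mathbb R^n$ is simple and convex, contains $\operatorname{dom}g$, and does not contain $x$. We return it.

The formulas do not grow during the search. A finite endpoint is always a single breakpoint, whose formula does not mention earlier endpoints. So every question and output is made by a fixed rule from $O(1)$ formulas of $\mathcal E$ and $\mathcal E'$.

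It remains to count. There are $O(R\log P)$ probes, and the numbers $m$ sum to at most $W$.

For (i), use $\mathcal E'$ for the probes and the last run, and find medians in linear time. The list shrinks geometrically, so a round of $\mathcal E$ costs $O(m)$ apart from its probes. The total time is $O(W+TR\log P)$.

For (ii), use $\mathcal E$ throughout, and sort each list once in parallel, after which its medians can be read off. A round of $\mathcal E$ becomes $O(\log P)$ rounds of sorting and $O(\log P)$ steps of $R+O(1)$ rounds each. This gives $O(R^2\log P)$ rounds in all, each with $O(P)$ questions. Sorting takes total time $O(W\log P)$, and the probes take $O(WR\log P)$. ∎

## 4 Higher Dimensions

Let $f_0$ be $F$ extended by $-\infty$. For $k=1,\dots,d$, let $f_k$ be the supremum of $f_{k-1}$ over its last variable. Then $f_d$ is a function on the one-point space $\mathbb R^0$, and its value is $M=\sup_{\mathcal P}F$.

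Starting from $\mathcal A$ and its parallel version, apply Lemma 2 $d$ times, with the evaluator from (ii) as the next $\mathcal E$ and the one from (i) as the next $\mathcal E'$. Since $d$ is fixed, all formulas stay short. The evaluator for $f_d$ has no hidden variables, so its questions are short sentences, and we answer them by (T1).

If it returns a separator, then $\mathcal P=\emptyset$. Otherwise it returns $M$ as a simple number, and one more sentence tests whether $M=\infty$. A finite $M$ is the boundary point of the simple set $\{w:w<M\}$. It is therefore among the roots of $O(1)$ known polynomials of bounded degree, and (T1) identifies it.

**The running time.** Let $W$ be the time needed to run the parallel version of $\mathcal A$ on one processor, and put $L=T_p\log P$. Let $W_k$ and $R_k$ bound the time and rounds of the evaluator $\mathcal E$ for $f_k$, let $T_k$ bound the time of $\mathcal E'$, and put $L_k=R_k\log P$. Then $W_0=W$ and $L_0=L$, and Lemma 2 gives
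$$L_{k+1}=O(L_k^2),\qquad W_{k+1}=O(W_kL_k),\qquad T_{k+1}=O(W_k+T_kL_k).$$
By induction, $L_k=O(L^{2^k})$ and $W_k=O(WL^{2^k-1})$, and for $k\ge1$ we have $T_k=O((T_0L+W)L^{2^k-2})$. This proves the theorem.

**Theorem 2.** *Fix $d\ge1$ and $\delta$. Let $F$ be a concave function on a convex set $\mathcal P\subseteq\mathbb R^d$. Let $\mathcal A$ be polynomial in $z$ with degree $\delta$, and suppose that in time $T_0$ it returns $F(z)$ if $z\in\mathcal P$ and a separation polynomial otherwise. Suppose that an equivalent algorithm makes its comparisons in $T_p\ge1$ rounds of at most $P$ each, where $P\ge2$, and takes time $W$ on one processor. Then in deterministic time*
$$O\Big(T_0(T_p\log P)^{2^d-1}+W(T_p\log P)^{2^d-2}\Big)$$
*one can decide that $\mathcal P$ is empty, or decide that $F$ is unbounded above, or compute $\sup_{\mathcal P}F$. If $W=O(T_0T_p\log P)$, the time is $O(T_0(T_p\log P)^{2^d-1})$.*

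**Remark.** Valiant's model [11] charges only for comparisons, so the cost $W$ of a sequential simulation must be accounted for separately. Toledo takes it to be $O(PT_p)$, and his bound for $d=1$ is $O(PT_p+T_0T_p\log P)$, as is ours. He drops the term $PT_p$ when he passes to higher dimensions [10, Sections 2 and 3]. With that convention, Theorem 2 is his Theorem 3. If no parallel algorithm is available, $\mathcal A$ serves as its own parallel version, and the time is $O(T_0^{2^d})$.

### 4.1 Finding a Maximizer

Theorem 2 does not need $F$ to be continuous or to attain its supremum. For continuous $F$, the same search also finds an optimal point.

**Corollary 3.** *Under the hypotheses of Theorem 2, suppose that $\mathcal P\neq\emptyset$ and that $F$ is continuous on $\mathcal P$. Within the same time bound, one can find a maximizer of $F$ or decide that there is none.*

**Proof:** The set $\mathcal P$ is closed, being the intersection of the sets $\{p\ge0\}$ over its separation polynomials.

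Suppose first that $\mathcal P$ is bounded. Then for each real $w$, the set $\{f_k\ge w\}$ is compact, since it is a projection of $\{F\ge w\}$. We find the coordinates one at a time, for $k=d,\dots,1$. Given $x\in\mathbb R^{d-k}$ with simple coordinates and $f_k(x)=M$, run the search of Lemma 2(i) on $h=f_{k-1}(x,\cdot)$, answering its questions by (T1).

The function $h$ is upper semicontinuous and attains $M$. By Lemma 1(a), it does not do so at any $t\le a$. If it does so at some $t>b$, then $M\le h(b+)\le h(b)$ by Lemma 1(b). Thus $\{t:a<t\le b,\ h(t)=M\}$ is nonempty and compact. It is also simple, because the outputs of the search describe $h$ on this range. Append its least element to $x$. After $d$ searches we have a maximizer.

For general $\mathcal P$, add the constraint $\rho-|z|^2\ge0$, which serves as its own separation polynomial, and run the procedure above with $\rho$ symbolic. Each sentence becomes a short formula in $\rho$. We give the answer that holds for all large $\rho$, and keep the largest boundary point $\rho_0$ of the sets defined by these formulas, starting from $\rho_0=0$. This costs $O(1)$ per question.

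The result is a point $z(\rho)$, with simple coordinates, that maximizes $F$ on $\mathcal P\cap\{|z|^2\le\rho\}$ for every $\rho>\rho_0$. As a last question, ask whether this maximum equals $\sup_{\mathcal P}F$. The answer for large $\rho$ is yes exactly when $F$ has a maximizer, and in that case $z(\rho_0+1)$ is one. ∎

## 5 Conclusions and Open Problems

The applications of Toledo's Theorem 3, such as parametric maximum flows, shortest paths and spanning trees, use only its statement and so follow from this proof as well.

We have not improved the dependence on the dimension. In our proof the exponent doubles at one place: in Lemma 2(ii), each round of an evaluator leads to complete runs of the same evaluator. We do not know whether an exponent polynomial in $d$ is possible for non-linear comparisons.
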